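# The Price of p-Hacking in Strategic Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator can keep ineffective products off the market by making them unprofitable to test. The theory of such tests usually assumes that the submitted records are the collected ones. We drop this assumption. The agent pays for each sample, stops when it likes, hides failed trials and, after seeing its data, may pay to suppress, alter or fabricate records. We determine the least that an effective agent must spend to pass a test that deters all ineffective ones. One formula, combining relative entropy with optimal transport, gives this price up to absolute constants for every finite outcome space and convex null. The formula is asymptotically exact as the revenue grows, and it is attained by tests that add up one score per record. For binary outcomes with effect size $\Delta$, revenue $R$ and suppression cost $d$, p-hacking adds order $R/(d\Delta)$ to the required sample size.

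## 1 Introduction

Regulators such as the FDA rarely generate the evidence on which they rule. A firm runs the trial, pays for it, and earns a large revenue if the product is approved. The regulator can exploit this: when passing by chance is worth less than the trial costs, a firm with an ineffective product stays away [1, 2].

Hossain, Chen and Chen [3] let the firm choose its sample size at a cost per sample. They identify a critical p-value threshold $\hat\alpha$ at which exactly the effective firms take part. They set falsification aside because of its legal and reputational risks, and remark that costly data collection discourages p-hacking. But those risks are finite, and revenues run to billions. How expensive must manipulation be before the regulator can ignore it? When it is cheaper than that, which test should be used, and what do honest firms pay for it?

We answer these questions over all tests. Our measure is the *price of approval* $B^*(P)$: the least expected cost at which a product with outcome distribution $P$ can be approved, given that no ineffective product can profit.

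1. **A Formula for the Price.** Let $c_0$ be the fixed cost and $c$ the cost per sample. Let $N(P)$ be the largest sample from $P$ that an ineffective agent can afford to counterfeit, first by luck and then by editing (Definition 3.1). We prove
$$\tfrac1{15}\,cN(P)\;\le\;B^*(P)-c_0\;\le\;400\,cN(P).$$
If some null has full support, then also $B^*(P)/(cN(P))\to1$ as the revenue grows, however the editing costs scale with it.

2. **Additive Scores Suffice.** The upper bounds are attained by honest agents facing tests that threshold a sum of per-record scores. The lower bounds cover arbitrary randomized tests, and allow effective agents to manipulate too.

3. **Consequences for Drug Approval.** For binary outcomes, suppression is harmless only if hiding one record costs about $R\Delta$, up to a logarithm. If it costs much less than $\sqrt{cR}$, a single explicit test is nearly optimal for every effect size. A p-value threshold with a fixed minimum sample size would have to be exponentially small in $R$.

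**Additional Related Works:** Tetenov [1] ties the significance level to the ratio of cost to revenue. Bates et al. [2] characterize deterrent contracts by e-values and propose offering the menu of all of them, an idea we reuse. Later work treats heterogeneous agents [4], subsidies [5] and optional stopping [6]. In these models the principal sees the true data. Economic models of manipulation cover repeated studies [7], private experimentation [8], and costly shifts of an estimate or of a test input [9, 10, 11].

The closest mathematical precedent is adversarial detection [12, 13]. There, minimizing relative entropy over a transport ball gives the error exponent for a prescribed sample length and distortion budget. That pairing of entropy and transport is theirs; see also [14]. Yasodharan and Loiseau [15] charge the attacker for its choice of distribution, again at a fixed sample size. Limiting the influence of each record goes back to Huber [16], and underlies work on contamination [17], corruption budgets [18] and privacy [19]. In our problem the sample size, error level and manipulation budget all arise from incentives, and the agent can abandon an unlucky trial before paying for any edit. To our knowledge, the optimal cost of testing in this setting was not known.

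## 2 Model

**Preliminaries:** Outcomes lie in a finite set $\mathcal X$. An agent privately knows the outcome distribution $P$ of its product. The product is *ineffective* if $P$ belongs to a given nonempty compact convex set $\mathcal P_0$, and *effective* otherwise. A trial costs $c_0>0$ plus $c>0$ per sample. Approval is worth $R\ge2c_0$. In [3], $\mathcal X=\{0,1\}$ and $\mathcal P_0$ consists of the Bernoulli laws with mean at most $\mu_b$. We write $\mathbb E_0$ for expectation under a null $P_0\in\mathcal P_0$.

**Editing:** Suppressing a record costs $d$, fabricating one costs $b$, and altering $x$ to $y$ costs $a(x,y)$. These costs include expected penalties and lie in $[0,R]$. An impossible edit is given cost $R$, which is never worth paying. Let $D(\mathbf x,\mathbf y)$ be the least cost of editing the sequence $\mathbf x$ into $\mathbf y$.

Write $\bot$ for an absent record, and set $\rho(x,\bot)=d$, $\rho(\bot,y)=b$, $\rho(x,y)=a(x,y)$ and $\rho(u,u)=0$. Edits can be chained, so we may assume that $\rho$ satisfies the triangle inequality. A *score* is a function $f$ on $\mathcal X\cup\{\bot\}$ with $f(\bot)=0$ and $f(v)-f(u)\le\rho(u,v)$. Scores form a compact convex set $\mathcal F$, and $-d\le f\le b$.

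For reals $m,n\ge0$, a *plan* from $mQ$ to $nP$ is a nonnegative measure $\gamma$ on pairs $(u,v)\ne(\bot,\bot)$ whose marginals, restricted to $\mathcal X$, are $mQ$ and $nP$. Its cost is $\sum\gamma(u,v)\rho(u,v)$. By Kantorovich–Rubinstein duality, the least cost is
$$T(mQ,nP)=\max_{f\in\mathcal F}\,\{n\,\mathbb E_Pf-m\,\mathbb E_Qf\}.\tag{1}$$

**Game Theoretic Model:** A *test* $\varphi$ maps each finite sequence of records to an approval probability. The principal commits to a menu of tests. In one *attempt*, the agent registers a test and pays $c_0$. It then samples privately until a stopping time, edits the data, and submits the result. Stopping times may be randomized and have finite mean. Abandoning a trial is never better than submitting it unedited, so we do not model it separately. The agent may make any number of attempts, and the principal cannot link them.

**Definition 2.1 (Price of Approval).** The *price* of an attempt is its expected total cost divided by its approval probability. A test is *deterrent* if every attempt by an ineffective agent has price at least $R$. We write $B^*(P)$ for the infimum of the prices available to $P$ over all deterrent tests.

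An agent that repeats an attempt until it succeeds is approved with probability one, at an expected cost equal to the price. We let indifferent agents abstain, so a menu of deterrent tests has no false positives. Its false negatives are the effective agents whose revenue does not exceed their price.

The menu of all deterrent tests minimizes the price for every $P$ at once. If $R$ is only an upper bound on revenue, $B^*(P)$ is the revenue above which product $P$ is worth developing. The *lottery* $\varphi\equiv c_0/R$ is deterrent, so $B^*(P)\le R$.

## 3 Agent Best Response

Fix a test. An agent that stops with data $\mathbf x$ and edits optimally receives
$$G(\mathbf x)=\sup_{\mathbf y}\{R\varphi(\mathbf y)-D(\mathbf x,\mathbf y)\}\in[0,R].$$
The test is therefore deterrent exactly when
$$\mathbb E_0[G(X_1,\dots,X_\sigma)-c\sigma]\le c_0\quad\text{for all }P_0\in\mathcal P_0\text{ and all stopping times }\sigma.\tag{2}$$
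One agent can imitate another by paying a transport cost.

**Lemma 3.1.** *Consider an attempt by $P$ with sample size $\tau$, approval probability $p$ and expected editing cost $\xi$. Let $\gamma$ be a plan from $tQ$ to $P$ with cost $\chi$. Then an i.i.d. sequence $U_1,U_2,\ldots\sim Q$ has a stopping time $\sigma$ with*
$$\mathbb E\sigma=t\,\mathbb E\tau,\qquad\mathbb E\,G(U_1,\dots,U_\sigma)\ge Rp-\xi-\chi\,\mathbb E\tau.$$

*Proof.* Draw i.i.d. pairs from $\gamma$, normalized to a probability. The first coordinates other than $\bot$ are the *real* records $U_i\sim Q$. The second coordinates other than $\bot$ are the *virtual* records $V_i\sim P$. Feed the virtual records to the attempt, stop when it stops, and let $\sigma$ count the real records drawn. The value of the next real record is independent of all earlier pairs, so $\sigma$ is a randomized stopping time.

Let $C_i$ be the total $\rho$-cost of the pairs up to the $i$th virtual record. Wald's identity gives $\mathbb E\sigma=t\mathbb E\tau$ and $\mathbb EC_\tau=\chi\mathbb E\tau$. The real data can be edited into the virtual data, and then into the attempt's report $\mathbf Y$. Hence
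$$G(U_1,\dots,U_\sigma)\ge R\varphi(\mathbf Y)-D((V_1,\dots,V_\tau),\mathbf Y)-C_\tau.\tag{3}$$
Take expectations. ∎

An ineffective agent can also wait for luck. A sample of size $m$ from $P_0$ resembles $Q$ with probability roughly $e^{-m\mathrm{KL}(Q\|P_0)}$, and the agent need only pay for edits when this happens. This suggests the central quantity of the paper.

**Definition 3.1 (Counterfeit Size).** $N(P)$ is the largest real $n\ge0$ for which some real $m\ge0$, distribution $Q$ and null $P_0\in\mathcal P_0$ satisfy
$$m\,\mathrm{KL}(Q\|P_0)\le\log\frac{R}{c_0+c\max\{m,n\}},\tag{4}$$
$$cm+T(mQ,nP)\le R.\tag{5}$$

Condition (4) says that the luck is worth waiting for, and (5) says that sampling and editing cost no more than the revenue. We use $0\cdot\infty=0$. The maximum exists by compactness, and $0<N(P)\le R/c$.

Without luck, the cost of counterfeiting one record is
$$\kappa(P)=\min_{t\ge0,\;P_0\in\mathcal P_0}\{ct+T(tP_0,P)\}.$$

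**Theorem 3.1.** *For every $P$,*
$$B^*(P)-c_0\ge\frac{cN(P)}{15}\qquad\text{and}\qquad B^*(P)-c_0\ge\frac{c\,(R-c_0)}{\max\{\kappa(P),c\}}.$$

*Proof Sketch.* Let $W$ be an ineffective agent's continuation value. Along data drawn from $Q$, the logarithm of a suitable shift of $W$ grows by little more than $\mathrm{KL}(Q\|P_0)$ per record. By Lemma 3.1, a cheap attempt by $P$ would force it to grow faster. The full proof is in Appendix A. ∎

## 4 Principal Equilibrium and the Price of Approval

Write $S_f(\mathbf x)=\sum_if(x_i)$. For a score $f$, editing can raise $S_f$ by at most the amount it costs. It follows that manipulation need not cause any errors when the revenue is known.

**Proposition 4.1.** *Suppose $c_0+c<R$, $b>c$, and $a(x,y)>0$ for $x\ne y$. Then $B^*(P)<R$ for every effective $P$.*

*Proof.* By convexity, some function $u$ has $\mathbb E_0u\le0<\mathbb E_Pu$ for all nulls. For small $\delta>0$, the function $f=c+\delta u$ on $\mathcal X$ is a positive score with $c_0+\max f\le R$. The test $\varphi=\min\{1,(c_0+S_f)/R\}$ has $G\le c_0+S_f$, so Wald's identity gives (2). An attempt by $P$ with one sample has price $R(c_0+c)/(c_0+\mathbb E_Pf)<R$. ∎

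This test makes effective agents spend nearly all their revenue, and so it excludes products whose revenue is slightly lower. We now determine how much of that spending is necessary.

### 4.1 Score Tests

A *score test* approves $\mathbf y$ when $S_f(\mathbf y)\ge H$, for a score $f$ and a threshold $H>0$. It may also require a minimum number of records. Every score test satisfies
$$G(\mathbf x)\le\min\{R,\,(R-H+S_f(\mathbf x))_+\}.\tag{6}$$
If $\mathbb E_Pf>0$, Wald's identity shows that an honest agent reaches $H$ at a time $\tau$ with
$$\mathbb E_P\tau\le(H+\max f)/\mathbb E_Pf.\tag{7}$$
We obtain the score by separating $nP$ from everything an ineffective agent can afford.

**Lemma 4.1.** *Let $n,\Lambda>0$ and $\bar m\in(0,\infty]$. Suppose (5) fails whenever $m\le\bar m$ and $m\,\mathrm{KL}(Q\|P_0)\le\Lambda$ for some null $P_0$. Then some score $f$ has $h:=n\mathbb E_Pf>R$ and*
$$w\log\mathbb E_0e^{f/w}\le c+\frac{h-R}{\bar m}\qquad\text{for all }P_0\in\mathcal P_0\text{ and }w\ge\frac{h-R}{\Lambda}.$$

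*Proof.* The measures $mQ$ in the hypothesis form a closed convex set, by convexity of $\mathcal P_0$ and joint convexity and lower semicontinuity of relative entropy. The left side of (5) is continuous and at least $cm$. It therefore attains its minimum on this set, and the minimum exceeds $R$.

By (1) and Sion's minimax theorem, a single score $f$ satisfies $cm+h-m\mathbb E_Qf>R$ on the whole set. Taking $m=0$ gives $h>R$. For $Q$ with $\mathrm{KL}(Q\|P_0)<\infty$, let $m$ increase to $\min\{\bar m,\Lambda/\mathrm{KL}(Q\|P_0)\}$. This gives
$$\mathbb E_Qf\le c+(h-R)/\bar m+w\,\mathrm{KL}(Q\|P_0).$$
Conclude with the Donsker–Varadhan formula $\log\mathbb E_0e^{g}=\max_Q\{\mathbb E_Qg-\mathrm{KL}(Q\|P_0)\}$. ∎

### 4.2 Characterizing the Optimal Price

**Theorem 4.1.** *For every instance of the model and every $P$,*
$$\tfrac1{15}\,cN(P)\le B^*(P)-c_0\le400\,cN(P).$$
*The upper bound is attained, without editing, by a score test or the lottery.*

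*Proof Sketch.* Apply Lemma 4.1 with $n$ just above $N(P)$. The difficulty is that an ineffective agent may recognize bad luck early and restart, which buys more luck than (4) allows. We show that restarting cannot help much. When suppression is cheap, scores fall slowly, so bad luck takes long to recognize. When it is expensive, a minimum sample size has the same effect. The full proof is in Appendix B. ∎

The constants have not been optimized. They disappear when the stakes are high.

**Theorem 4.2.** *Fix $\mathcal X,\mathcal P_0,P,c_0,c$, and suppose that some null has full support. Let $R\to\infty$, with the editing costs depending on $R$ in any way. Then*
$$B^*(P)=(1+o(1))\,cN(P).$$
*This price is attained, without editing, by the lottery or a score test with no minimum sample size.*

The proof is in Appendix B. When single edits are cheap, luck is irrelevant and we obtain close bounds at finite $R$.

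**Theorem 4.3.** *Suppose $\kappa=\kappa(P)\ge c$. Some score $f$ has $\mathbb E_Pf=\kappa$ and $\mathbb E_0f\le c$ for all nulls. For any such $f$, let $r=\max f-\min f$, taken over $\mathcal X\cup\{\bot\}$. The score test with $H=R-c_0+r^2/(8c)$ is deterrent, and*
$$\frac c\kappa(R-c_0)\le B^*(P)-c_0\le\frac c\kappa\Big(R-c_0+\frac{r^2}{8c}+r\Big).$$

*Proof.* By (1) and the minimax theorem, $\kappa=\max_f\inf_{t,P_0}\{\mathbb E_Pf+t(c-\mathbb E_0f)\}$, which gives $f$.

Fix a null and put $s=r^2/(8c)$. Let $\tilde S_i$ be the random walk with increments $f(X_i)+c-\mathbb E_0f$. These are at least $f(X_i)$ and have mean $c$. By (6) and Wald's identity,
$$\mathbb E_0[G-c\sigma]\le c_0+\mathbb E_0[(\tilde S_\sigma-s)_+-\tilde S_\sigma]=c_0-\mathbb E_0\min\{\tilde S_\sigma,s\}.$$
Hoeffding's lemma gives $\mathbb E_0e^{-\tilde S_1/s}\le e^{-c/s+r^2/(8s^2)}=1$, so $\mathbb E_0e^{-\tilde S_\sigma/s}\le1$. Since $\min\{z,s\}\ge s(1-e^{-z/s})$, we get $\mathbb E_0\min\{\tilde S_\sigma,s\}\ge0$. This proves (2). The bounds follow from (7) and Theorem 3.1. ∎

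Thus, when $r\ll\sqrt{cR}$ and $c\ll R$, an honest agent must spend essentially the fraction $c/\kappa$ of $R-c_0$. This is the cost of a real record divided by the cost of a counterfeit one.

## 5 Case Study: Drug Approvals

We return to the binary outcomes of [3]. The product has effectiveness $\mu_b+\Delta$ with $\Delta>0$. We allow only suppression, so fabrication and alteration cost $R$.

### 5.1 Required Sample Size

**Corollary 5.1.** *Let $L=\log\big(2+R/(c_0+c/\Delta^2)\big)$. Up to constants depending only on $\mu_b\in(0,1)$,*
$$\frac{B^*(P)-c_0}{c}\asymp\min\Big\{\frac Rc,\;\frac L{\Delta^2}+\frac R{d\Delta}\Big\}.$$

The proof is in Appendix C. The term $L/\Delta^2$ is the classical sample size. The term $R/(d\Delta)$ is the price of p-hacking, and it is the larger of the two unless $d\ge R\Delta/L$.

A p-value threshold responds poorly to suppression. Suppose it has level $\alpha$ and minimum sample size $n_{\min}$. A baseline agent can collect
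$$k=\max\{n_{\min},\lceil\log\alpha/\log\mu_b\rceil\}$$
successes and suppress every failure. Its exact p-value is $\mu_b^k\le\alpha$, and its price is at most $c_0+(c+d)k/\mu_b$. With costs and $n_{\min}$ fixed, deterrence therefore requires $\alpha\le e^{-\Omega(R)}$. By contrast, the critical threshold of [3] works out to $\hat\alpha=(c_0+cn_{\min})/R$.

### 5.2 An Explicit Test

Let $r=(c+d)/\mu_b$ and assume $r\le R$. The score $f(1)=r-d$, $f(0)=-d$ has mean at most $c$ under every null. Under $P$ its mean is $c+(c+d)\Delta/\mu_b$. This equals the cost of drawing $1+\Delta/\mu_b$ baseline records and suppressing the excess failures, so it equals $\kappa$. Theorem 4.3 gives the rule
$$\text{approve when}\quad(r-d)\cdot\#\text{successes}-d\cdot\#\text{failures}\ \ge\ R-c_0+\frac{r^2}{8c}.$$
The rule does not depend on $\Delta$, so it needs neither a menu nor registration.

Table 1 evaluates Theorem 4.3 on the cardiovascular figures tabulated in [3]: $R=3560$, $c_0=141$ and $c=0.128$, in millions of dollars. The values $\mu_b=0.5$, $\Delta=0.1$ and the suppression costs are illustrative.

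| Suppression cost $d$ | Patients, $(B^*-c_0)/c$ | Price $B^*$ |
|---|---|---|
| 0 | 22,259 – 22,262 | 2,990 – 2,991 |
| 1 | 9,669 – 9,690 | 1,378 – 1,382 |
| 5 | 2,963 – 3,062 | 520 – 533 |
| 10 | 1,587 – 1,784 | 344 – 370 |

*Table 1: Lower ends hold for every deterrent test. Upper ends are met by the rule above.*

If editing were impossible, a one-sided sequential likelihood ratio test at level $c_0/R$ would need at most 170 patients on average. A penalty of five million dollars per hidden patient thus still leaves the best possible trial more than seventeen times larger.

These conclusions assume risk-neutral agents who know their type and face additive editing costs. The principal need not know the parameters exactly: by (2), a test stays deterrent if the true revenue is lower or the true costs are higher.

## A Omitted Proofs in Section 3

**Proof of Theorem 3.1.** Fix a deterrent test and an attempt by $P$ with finite price $B$. In the notation of Lemma 3.1, $pB=c_0+c\mathbb E\tau+\xi$. Since $p\le1$,
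$$c\mathbb E\tau+\xi\le p(B-c_0),\qquad1/p\le B/c_0.\tag{8}$$

*First bound.* Let $(m,Q,P_0)$ witness $n=N(P)$, and write $B-c_0=\varepsilon cn$. Put
$$K=c_0+c\max\{m,n\},\qquad\ell=\log(1+R/K).$$
By (4), $K\le R$ and $m\,\mathrm{KL}(Q\|P_0)\le\ell$. If $m=0$ we take $Q=P_0$.

Define $W(\mathbf x)=\sup_\sigma\mathbb E_0[G(\mathbf x,X_1,\dots,X_\sigma)-c\sigma]$. Then $G\le W\le R$, and $W(\emptyset)\le c_0$ by (2). The agent can always draw one more record, so $\mathbb E_0W(\mathbf x,X)\le W(\mathbf x)+c$. For $U\sim Q$, the Donsker–Varadhan formula gives
$$\mathbb E\log(K+W(\mathbf x,U))\le\log(K+W(\mathbf x))+\mathrm{KL}(Q\|P_0)+c/K.\tag{9}$$

Apply Lemma 3.1 with $t=m/n$ and a plan of cost $\chi\le R/n$, which exists by (5). Write $W_\sigma=W(U_1,\dots,U_\sigma)$. By (8) and $cn\le R$,
$$\mathbb E\sigma\le\varepsilon pm,\qquad\mathbb EW_\sigma\ge Rp-\frac R{cn}(\xi+c\mathbb E\tau)\ge(1-\varepsilon)pR.$$
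Concavity gives $\log(1+z/K)\ge\ell z/R$ on $[0,R]$. Optional stopping in (9) therefore yields
$$(1-\varepsilon)p\ell\le\mathbb E\log(1+W_\sigma/K)\le\log(1+c_0/K)+\varepsilon p(\ell+1).$$
By (8),
$$p^{-1}\log(1+c_0/K)\le(1+\varepsilon cn/c_0)\log(1+c_0/K)\le\log(1+c_0/K)+\varepsilon.$$
Dividing by $p$ and rearranging, we get
$$\varepsilon\ge\frac{\ell-\log(1+c_0/K)}{2\ell+2}.$$
If $R\le2K$, then $\ell\le\log3$, and the numerator is at least $\log(4/3)$ because $c_0\le R/2$ and $K\le R$. If $R>2K$, then $\ell>\log3$ and the numerator is at least $\ell-\log2$. In both cases $\varepsilon>1/15$.

*Second bound.* Apply Lemma 3.1 with $Q=P_0$, where $(t,P_0)$ attains $\kappa$. Put $\lambda=\max\{\kappa/c,1\}$. By (2),
$$Rp\le c_0+\xi+\kappa\mathbb E\tau\le c_0+\lambda(pB-c_0).$$
Hence $R\le\lambda B-(\lambda-1)c_0/p\le c_0+\lambda(B-c_0)$. ∎

## B Omitted Proofs in Section 4

The next lemma limits the gain from early restarts. It is similar in spirit to chain rules for Hellinger distance.

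**Lemma B.1.** *Let $Z_i>0$ be i.i.d. with $\mathbb EZ_i^2\le1$ and $\mathbb EZ_i=\zeta$. For any stopping time $\sigma$ and reals $k\ge2$, $x\ge6$,*
$$\Pr\Big[\sigma\ge k,\ \prod_{i\le\sigma}Z_i\ge x\Big]\le\frac8x\,\zeta^{k-2}(1-\zeta^2)\,\mathbb E\sigma.$$

*Proof.* Let $M_j=\prod_{i\le j}(Z_i/\zeta)$ and $\psi(z)=\frac{(z-1)^2}{z+1}=z-3+\frac4{z+1}$. For $z,u>0$,
$$\psi(zu)-\psi(z)-\psi'(z)z(u-1)=\frac{4z^2(u-1)^2}{(z+1)^2(zu+1)}\le4(u-1)^2.$$
Take $u=Z_i/\zeta$, which has mean one and variance at most $\zeta^{-2}-1$. Optional stopping and Fatou's lemma give $\mathbb E\psi(M_\sigma)\le4(\zeta^{-2}-1)\mathbb E\sigma$. On the stated event $M_\sigma\ge x\zeta^{-k}\ge6$, so $\psi(M_\sigma)\ge x\zeta^{-k}/2$. Apply Markov's inequality. ∎

**Proof of Theorem 4.1.** The lower bound is Theorem 3.1. Write $N=N(P)$. If $cN\ge R/8$, the lottery suffices. Otherwise choose $n\in(N,1.1N]$ with $cn\le R/8$. The choice $m=0$ satisfies (4), so it violates (5). Hence $nb>R$, and in particular $n>1$.

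*The score.* Set
$$\bar m=\max\Big\{2n,\frac R{4(c+d)}\Big\},\quad\alpha=\frac{c_0+c\bar m}R,\quad\Lambda=\log\frac1\alpha,\quad\eta=\frac R{\bar m},\quad w=\frac R\Lambda.$$
Then $c\bar m\le R/4$ and $\alpha\le3/4$. Any triple with $m\le\bar m$ and $m\,\mathrm{KL}(Q\|P_0)\le\Lambda$ satisfies (4), and so violates (5).

Apply Lemma 4.1 with $h/\Lambda$ in place of its parameter $w$, and note that $c+(h-R)/\bar m\le h/\bar m$. Multiplying the resulting score by $R/h<1$ gives a score $f$ with
$$\mathbb E_Pf=R/n,\qquad\mathbb E_0e^{(f-\eta)/w}\le1\quad\text{for all nulls}.$$
On $\mathcal X$, define $g=f/8-(\eta/8-c/2)_+$. Since $\eta\le4(c+d)$, we have $g\ge-d/8-d/2$, so $g$ is a score. Since $\eta\le R/(2n)$,
$$\mathbb E_Pg\ge\frac R{16n},\qquad g\le\frac R8,\qquad g-\frac c2\le\frac{f-\eta}8.$$

*The test.* Use the score $g$ with $H=5R$. If $\bar m=2n$ and $c_0<2cn$, also require at least $3n$ records.

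*Deterrence.* Fix a null and a stopping time $\sigma$. Let $\mathcal E$ be the event $G(X_1,\dots,X_\sigma)>c\sigma/2$. For (2) it suffices to prove
$$R\Pr[\mathcal E]\le c_0+c\,\mathbb E\sigma/2.\tag{10}$$
Put $Z_i=e^{(f(X_i)-\eta)/(2w)}$ and $\zeta=\mathbb EZ_i$, so that $\mathbb EZ_i^2\le1$. On $\mathcal E$, (6) gives $\sum_{i\le\sigma}(f(X_i)-\eta)>32R$. Thus $\prod_{i\le\sigma}Z_i\ge\alpha^{-16}\ge6$. Also $\sigma\ge2$ on $\mathcal E$, because $f\le R$.

Ville's inequality gives $\Pr[\mathcal E]\le\alpha^{16}\le\alpha/2$. This proves (10) if $c_0\ge c\bar m$ or $\mathbb E\sigma\ge\bar m$. Assume neither holds. The right side of (10) is then at least $\frac12\alpha R\,\mathbb E\sigma/\bar m$. There are two cases.

- Suppose $\bar m=R/(4(c+d))$. Since $f\ge-d\ge-\eta/4$, we have $1-\zeta^2\le5\eta/(4w)=5\Lambda/(4\bar m)$. Lemma B.1 with $k=2$ gives $\Pr[\mathcal E]\le10\Lambda\alpha^{16}\,\mathbb E\sigma/\bar m$. Finally, $10\Lambda\alpha^{15}\le10/(15e)<1/2$.
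- Suppose $\bar m=2n$. The minimum sample size is then in force. If $\sigma<2n$, meeting it costs at least $nb>R$, so $G=0$. We may therefore use Lemma B.1 with $k=2n$. Since $y^{n-1}(1-y)\le1/n$ on $[0,1]$, it gives $\Pr[\mathcal E]\le16\alpha^{16}\,\mathbb E\sigma/\bar m$. Finally, $16(3/4)^{15}<1/2$.

This proves (10).

*The price.* With no minimum sample size, (7) gives $\mathbb E_P\tau\le82n$.

Otherwise, let the agent draw $\lceil88n\rceil\le89n$ records. Their total score $S$ has mean at least $5.5R$. Let $s$ be its standard deviation. If $s\le R/2$, Cantelli's inequality gives $\Pr[S\ge5R]\ge1/2$. If $s>R/2$, use the i.i.d. Berry–Esseen theorem, whose constant is below $1/2$ [20]. The centered summands are bounded by $R/4$, so
$$\Pr[S\ge\mathbb ES]\ge\tfrac12-\tfrac12\cdot\tfrac{R/4}s\ge\tfrac14.$$
Since $c_0<2cn$ here, the price is at most $4(c_0+89cn)\le c_0+362cn\le c_0+400cN$. ∎

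**Proof of Theorem 4.2.** Let $P_*$ be a null that gives every outcome probability at least $p_*>0$. Let $\bar N\ge N(P)$ be the largest $n\le R/c$ that is feasible in Definition 3.1 when the right side of (4) is replaced by $\Lambda=\log(R/c_0)$. Taking $Q=P$, $P_0=P_*$ and $m=n$ shows that $\bar N=\Omega(\log R)$. We prove that $B^*(P)/c$ and $N(P)$ are both $(1+o(1))\bar N$.

*Step 1: the upper bound.* If $\bar N=R/c$, use the lottery. Otherwise take $n\in(\bar N,\bar N+1]$ with $n\le R/c$. Lemma 4.1 with $\bar m=\infty$ gives a score $f$ with $\mathbb E_0e^{(f-c)/w}\le1$ for all nulls, where $w=(h-R)/\Lambda$. Use the threshold $H=h$. By (6),
$$G-c\sigma\le R\cdot\mathbf 1[S_f-c\sigma>h-R].$$
By Ville's inequality this event has null probability at most $e^{-\Lambda}=c_0/R$, so the test is deterrent. The exponential moment bound under $P_*$ gives $\max f\le c+w\log(1/p_*)=o(h)$. By (7), $\mathbb E_P\tau\le(1+o(1))n$.

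*Step 2: a limiting plan.* From now on let $n=\bar N$, with witness $(m,Q,P_0)$.

The ratio $m/n$ is bounded. Indeed, if $m>n$, any plan suppresses mass at least $m-n$, so $(c+d)(m-n)\le R$. Suppression alone turns $(m-n)P_*$ into $p_*(m-n)P$. Hence $p_*(m-n)$ is feasible, and $p_*(m-n)\le n$.

It suffices to argue along subsequences. Choose one along which the null $P_0$ and an optimal plan from $(m/n)Q$ to $P$ converge. We also require that each $n\rho(u,v)/R$ converges in $[0,\infty]$, and that $n/\log R\to\theta\in(0,\infty]$.

Rename the limits, so that $P_0$ is a fixed null and $\gamma$ is a fixed plan from $tQ$ to $P$. By (5), $\gamma$ puts no mass on pairs with $n\rho(u,v)/R\to\infty$. Each edit it uses therefore costs $O(R/n)$. Let $\chi$ be its cost at revenue $R$. By (5) and lower semicontinuity of relative entropy,
$$ct+\chi\le(1+o(1))R/n,\qquad t\,\mathrm{KL}(Q\|P_0)\le1/\theta.\tag{11}$$

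Fix $\varepsilon\in(0,1/2)$, and let $n'=(1-\varepsilon)n$ and $m'=tn'$. For large $R$ these satisfy (5) and $c_0+c\max\{m',n'\}\le R$. They also satisfy (4). If $\theta=\infty$, its left side is zero. If $\theta<\infty$, its left side is at most $(1-\varepsilon+o(1))\log R$ and its right side is $(1-o(1))\log R$. Thus $N(P)=(1-o(1))n$.

*Step 3: the lower bound when $\theta=\infty$.* Here $tQ=tP_0$, so (11) gives $\max\{\kappa,c\}\le(1+o(1))R/n$. Theorem 3.1 yields $B^*(P)\ge(1-o(1))cn$.

*Step 4: the lower bound when $\theta<\infty$.* Here $n=\Theta(\log R)$. Suppose that along a further subsequence some deterrent test admits an attempt with price at most $(1-2\varepsilon)cn$. Then
$$p\ge c_0/(cn),\qquad\mathbb E\tau\le(1-2\varepsilon)pn,\qquad\xi=o(pR).$$
Run the construction of Lemma 3.1 with $\gamma$, continuing the sequence of pairs indefinitely. Put $k=\lceil(1-\varepsilon)n\rceil$ and $j=\lceil(1-\varepsilon/2)tn\rceil$.

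The numbers of pairs per virtual record are i.i.d. geometric with a fixed parameter, and each pair costs $O(R/n)$. By Chernoff bounds, outside an event of probability $e^{-\Omega(n)}=o(p)$, the first $k$ virtual records use at most $j$ real records and $C_k\ge k\chi-\varepsilon R$. Wald's identity gives
$$\begin{aligned}\mathbb E[C_\tau;\tau\le k]&=\chi\,\mathbb E\min\{\tau,k\}-\mathbb E[C_k;\tau>k]\\&\le\frac Rn\,\mathbb E[\tau;\tau\le k]+\varepsilon R\Pr[\tau>k]+o(pR).\end{aligned}$$
Combine this with (3) and $\Pr[\tau>k]\le\mathbb E[\tau;\tau>k]/k$. We obtain
$$\begin{aligned}\mathbb E[G(U_1,\dots,U_\sigma);\tau\le k]&\ge R\Big(p-\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\mathbb E\tau}n-o(p)\Big)\\&\ge\varepsilon^2pR=\Omega(R/n).\end{aligned}$$
Hence $G^*=\max_{0\le i\le j}G(U_1,\dots,U_i)$ has mean $\Omega(R/n)$ under $Q$.

Under $P_0$, condition (2) gives $\mathbb E_0G^*\le\sum_{i=0}^j(c_0+ci)=O(n^2)$. By (11) and Hoeffding's inequality, the likelihood ratio of $Q$ to $P_0$ on $j$ records exceeds $R^{1-\varepsilon/4}$ with $Q$-probability at most $e^{-\Omega(n)}$. Therefore
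$$\mathbb E_QG^*\le O(n^2)R^{1-\varepsilon/4}+Re^{-\Omega(n)}=o(R/n),$$
a contradiction. Since $\varepsilon$ was arbitrary, $B^*(P)\ge(1-o(1))cn$. ∎

## C Omitted Proof in Section 5

**Proof of Corollary 5.1.** By Theorem 4.1 it suffices to estimate $N(P)$.

*Upper bound.* We know that $N(P)\le R/c$, so assume $d>0$. Let $(m,Q,P_0)$ witness $n=N(P)$, and let $q$ be the mean of $Q$. By Pinsker's inequality,
$$q-\mu_b-\frac\Delta2\le\frac{(q-\mu_b)_+^2}{2\Delta}\le\frac{\mathrm{KL}(Q\|P_0)}{4\Delta}.$$
Use the score $f(x)=d(x-\mu_b-\Delta/2)$ in (1). Together with (4) and (5), this gives
$$n\le\frac{2R}{d\Delta}+\frac1{2\Delta^2}\log\frac R{c_0+cn}.$$
Either $n\le\Delta^{-2}$ or the logarithm is at most $L$. Both cases give the bound.

*Lower bound.* Let $P_0$ have mean $\mu_b$. We exhibit one feasible point for each term.

First take $Q=P_0$, $n=\frac{\mu_b}2\min\{R/c,R/(d\Delta)\}$ and $m=n(1+\Delta/\mu_b)$. Sampling costs at most $R/2$, and so does suppressing the $n\Delta/\mu_b$ excess failures. Thus (4) and (5) hold.

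Next take $Q=P$ and $m=n=\delta\min\{R/c,L/\Delta^2\}$ with $\delta\le1/4$. Condition (5) holds. The left side of (4) is at most $\delta L/(\mu_b(1-\mu_b))$. With $z=R/(c_0+c/\Delta^2)$, its right side is at least
$$\max\{\log(4/3),\ \log(z/(1+L))\}.$$
This exceeds an absolute positive constant times $L=\log(2+z)$. So (4) holds for some $\delta$ depending only on $\mu_b$. ∎
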